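# A Polylogarithmic Depth Limit for Norm-Bounded ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based capacity control measures a neural network by the magnitude of its weights instead of their number. However, it has been unclear how much of its depth a norm-bounded network can use. We show that the usable depth is polylogarithmic in the norm. Every ReLU network on $[-1,1]^n$ with path norm $A$, of any depth and width, is uniformly $\epsilon$-close to a network of depth $O(\log^2(A/\epsilon))$. The new network has quasi-polynomial norm. Its size is polynomial in the original size, $n$ and $A/\epsilon$, and is also quasi-polynomial in $n$ and $A/\epsilon$ alone. For a network of depth $L$, the new depth is also $O(\log L\cdot\log(A/\epsilon))$, and the linear dependence on $\log(A/\epsilon)$ is optimal at polynomial size. To prove this, we rewrite the forward pass as a contractive fixed-point equation and follow its activation pattern through a short sequence of linear systems. The result covers Frobenius and other group norms, equilibrium networks, and resistive networks with arbitrary conductances.

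## 1. Introduction

Generalization bounds for overparameterized networks are commonly stated through a path norm or a product of layer norms (Neyshabur et al., 2015; Golowich et al., 2018; Barron & Klusowski, 2019). These bounds do not depend on the width and depend at most mildly on the depth. The same quantities govern well-posedness of equilibrium models (El Ghaoui et al., 2021) and the amplification needed by analog networks (Scellier & Mishra, 2025).

Such a bound is useful only if the function of interest has a network of small norm. Neyshabur et al. (2015) left open how much depth helps in this respect: can the norm needed for a function keep falling as layers are added? The strongest depth reduction we know of is due to Golowich et al. (2018). If $K$ is the product of Frobenius norms divided by the target accuracy, they keep $O(K^2)$ layers and replace the rest by a univariate function. This leaves open whether a network of polynomial norm can perform a polynomially long sequential computation.

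In this paper, we show that **polylogarithmic depth always suffices**. Once the set of active neurons is fixed, a network is a linear system, and linear systems can be solved in parallel. The difficulty is to find the active set without visiting the layers in order. Our observation is that a ReLU is nonlinear only to the extent that it blocks its input. A neuron that creates a linearization error therefore removes a matching share of the error arriving from earlier layers, and errors do not accumulate with depth.

We make three contributions.

- We show that every network of path norm $A$ is $\epsilon$-close to a contractive equilibrium network whose contraction rate depends only on $K=A/\epsilon$. It follows that depth $O(K^3\log K)$ suffices with no increase in norm.
- We solve the resulting equation with $O(\log^2K)$ linear systems and implement each one in three ReLU layers. This gives depth $O(\log^2K)$ regardless of the original depth, width and input dimension.
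- We deduce that exponential separations in norm do not occur beyond polylogarithmic depth. We also show that feedforward networks of polynomial size and quasi-polynomial path norm compute exactly nonuniform $\mathsf{NC}$.

**Table 1.** Simplifying a norm-bounded network with $S$ neurons, depth $L$ and $n$ inputs. Here $K$ is the norm divided by the accuracy. The first row concerns the Euclidean ball, and the second measures error in $L^2$.

| Result | Norm | New depth | New size | Cycles allowed |
|---|---|---|---|---|
| Golowich et al. (2018) | Frobenius product | $O(K^2)$, then a univariate map | at most $S$ | ✗ |
| E & Wojtowytsch (2020) | path | $L$ | free of $S$, exponential in $L$ | ✗ |
| **Corollary 4.3** | path | $O(K^3\log K)$ | $O(SK^3\log K)$ | ✓ |
| **Theorem 5.2** | path | $O(\log^2K)$ | $\min\{nSK^{O(1)},(nK)^{O(\log^2K)}\}$ | ✓ |

## 2. Related Works

**Depth under Norm Constraints.** Without a bound on size or norm, two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026). With a bound on size, depth gives exponential savings (Telgarsky, 2016). With a bound on norm, Parkinson et al. (2024) separate one hidden layer from two, while separations at higher constant depths meet barriers from circuit complexity (Vardi & Shamir, 2020). Barron & Klusowski (2019) and E & Wojtowytsch (2020) sparsify path-norm-bounded networks by sampling, but keep their depth. Gonon et al. (2024) develop path norms for general acyclic architectures.

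Closest to our observation, Huster et al. (2018) show that ReLU networks with $\ell_\infty$-constrained layers have bounded second-order variation along lines at every depth; see also Neumayer et al. (2023). That bound limits the shape of the function but does not produce a shallower network. Spectral constraints behave differently (Goujon, 2026), and we make no claim about them.

**Fixed-Point Methods for Network Evaluation.** Newton's method has been used to evaluate sequential models in parallel (Danieli et al., 2023; Lim et al., 2024), and Gonzalez et al. (2025) relate its performance to the stability of the dynamics. Several of our tools are classical:

- Active-set methods are semismooth Newton methods (Hintermüller et al., 2002).
- Softplus smoothing of complementarity problems is due to Chen & Mangasarian (1996), and Burke & Xu (1998) analyze path following in a smoothing parameter.
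- Entropy-regularized policy iteration converges quadratically near its solution (Cen et al., 2022).
- Our use of leaky neurons is a form of the penalization method for optimal stopping (Bensoussan & Lions, 1982).

Related results include the horizon-free expansion for optimal stopping of Goldberg & Chen (2018) and the faster interior-point method for $M$-matrices of Vladu (2025). What we add is a Newton basin that does not shrink with the horizon, together with a reduction that makes the horizon independent of depth.

## 3. Problem Statement

Let $x\in[-1,1]^n$, $\bar x=(x,1)$ and $\rho(t)=\max\{t,0\}$. Scalar functions, absolute values and inequalities apply entrywise. An unmarked norm is the $\ell_\infty$ norm or its operator norm, and logarithms are natural. A network with $S$ neurons is given by

$$
z=\rho(Wz+U\bar x),\qquad f(x)=c^\top z+c_0^\top\bar x, \tag{P0}
$$

where $W\in\mathbb R^{S\times S}$. It is *feedforward* if the graph of $W$ is acyclic, so skip connections are allowed. Its depth $L\ge1$ is then the largest number of neurons on a path. Otherwise it is an *equilibrium network*, and we set $L=\infty$.

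**Assumption 3.1 (Well-posedness).** The spectral radius of $|W|$ is less than one.

This is the condition of El Ghaoui et al. (2021). It holds for every feedforward network and makes $z$ unique.

**Definition 3.2 (Path norm).** The path norm of (P0), biases included, is

$$
\|f\|_{\rm path}=\|c_0\|_1+\sum_{k\ge0}|c|^\top|W|^k|U|\mathbf 1 .
$$

It depends on the network, and not only on the function computed.

Suppose that $\|f\|_{\rm path}\le A$ and $0<\epsilon\le A/2$. Throughout, we write

$$
K=A/\epsilon,\qquad M=1+\min\{L,K\}.
$$

We seek a shallow feedforward network $g$, of controlled norm and size, with $|f-g|\le\epsilon$ on $[-1,1]^n$.

Two standard approaches fall short. Dropping early layers fails because a network of norm one can carry a signal through arbitrarily many layers. Sampling the inputs of each neuron keeps the depth and produces a tree of size exponential in $L$. We therefore treat all layers together as one equation.

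## 4. Fixed-Point Reformulation with Horizon Reduction

In this section, we replace the network by a contractive equation and solve that equation with few linear systems.

### 4.1 Fixed-Point Formalization for ReLU Networks

By positive homogeneity, we can rescale every neuron so that its incoming weights have unit $\ell_1$ norm (Lemma A.2). The network becomes

$$
v=\rho(a),\qquad a=Pv+B\bar x,\qquad |P|\mathbf 1+|B|\mathbf 1=\mathbf 1, \tag{1}
$$

with $0\le v\le\mathbf 1$ and $f=w^\top v+c_0^\top\bar x$, where $\|w\|_1+\|c_0\|_1\le A$. This equation is nonexpansive. We need one that contracts at a known rate.

**Definition 4.1 (Horizon).** A *system of horizon* $H\ge3$ is an equation

$$
a=Q\rho(a)+C\bar x \tag{P1}
$$

with $\|Q\|\le1-1/H$ and $|Q|\mathbf 1+|C|\mathbf 1\le\mathbf 1$.

### 4.2 Depth-Free Horizon Reduction

A neuron that receives only nonnegative multiples of other neurons is always active, so it is linear. Write $P=P^+-P^-$ for the positive and negative parts. The quantity

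$$
\mu_i=1-\sum_jP^+_{ij}
$$

bounds how negative the pre-activation of neuron $i$ can be. Given a tolerance $\tau$, we replace the activation of neuron $i$ by

$$
\phi_i(t)=(1-\lambda_i)\,t+(1-\tau^3)\lambda_i\,\rho(t),\qquad \lambda_i=\frac{\mu_i}{\mu_i+\tau}. \tag{2}
$$

The linear part can be eliminated exactly, and the nonlinear part carries a discount. We prove that this change moves no neuron by more than $\tau$, however deep the network is.

**Theorem 4.2 (Horizon reduction).** Let $f$ satisfy Assumption 3.1 and have $S$ neurons and path norm at most $A$. In each case below, there is a system (P1) with at most $S$ coordinates and a vector $w$ such that $\tilde f=w^\top\rho(a)+c_0^\top\bar x$ has the stated properties.

1. If $L<\infty$, we may take $H=3L$, with $\|w\|_1\le2A$ and $\tilde f=f$.
2. For every $\tau\in(0,1/2]$, we may take $H=\tau^{-3}$, with $\|w\|_1+\|c_0\|_1\le A$ and $|\tilde f-f|\le A\tau$ on $[-1,1]^n$.

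The proof is in Appendix B. Unrolling the contraction gives a first answer to the question of Neyshabur et al. (2015): at a given accuracy, depth beyond a polynomial in $K$ cannot lower the norm.

**Corollary 4.3.** The network $f$ is uniformly $\epsilon$-close to a feedforward network of path norm at most $A$, depth $O(K^3\log K)$ and size $O(SK^3\log K)$.

### 4.3 Soft Active-Set Path Following

Unrolling costs about $H$ layers for each digit of accuracy. To reduce this to $\log H$, let $s(u)=\log(1+e^u)$ and $\rho_\delta(t)=\delta s(t/\delta)$, and let $a(\delta)$ solve the perturbed system

$$
a=Q\rho_\delta(a)+C\bar x. \tag{P2}
$$

We write $a(0)$ for the solution of (P1). An estimate $\hat a$ defines the *soft active set* $D=\operatorname{diag}s'(\hat a/\delta)$. Freezing $D$ gives the linear system

$$
a^+=Q\big[\rho_\delta(\hat a)+D(a^+-\hat a)\big]+C\bar x. \tag{P3}
$$

> **Algorithm 1** Soft Active-Set Path Following
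>
> 1. **Input:** a system of horizon $H$, a point $x$, a tolerance $\tau\in(0,1/2]$.
> 2. Set $\delta_0=2$. Let $a_0$ solve $a_0=Q\rho_2(a_0)$. This vector does not depend on $x$.
> 3. Set $T=\lceil 8\log H\cdot\log(3\tau^{-1}\log H)\rceil$.
> 4. For $t=0,\dots,T-1$: let $a_{t+1}$ be any vector within $\delta_t/10$ of the solution of (P3) at $(\hat a,\delta)=(a_t,\delta_t)$, and set $\delta_{t+1}=\big(1-\frac1{8\log H}\big)\delta_t$.
> 5. **Output:** $a_T$.

**Theorem 4.4.** For every $x\in[-1,1]^n$, Algorithm 1 maintains $\|a_t-a(\delta_t)\|\le\delta_t/2$, and its output satisfies $\|a_T-a(0)\|\le\tau$.

The proof is in Appendix C. The usual Newton analysis multiplies the linearization error by $\|(I-QD)^{-1}\|$, which can be nearly $H$. Here the error created at neuron $i$ is proportional to $1-D_{ii}$, which is exactly the share of incoming error that the neuron removes. As a result, the Newton basin has radius $\delta/2$ for every $H$. The same cancellation shows that $a(\delta)$ moves at speed at most $\log H$.

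## 5. Implementation: Three Layers per Linear System

Algorithm 1 is not yet a network, because the matrix in (P3) depends on $x$. In the scaled variable $u=\hat a/\delta$, the solution of (P3) is

$$
\frac{a^+}{\delta}=u+\sum_{k\ge0}(QD)^kr,\qquad r=Qs(u)+\frac{C\bar x}{\delta}-u. \tag{3}
$$

**Walk-sampling reformulation.** Each coordinate of the series is a weighted sum over walks in the graph of $Q$, as in Monte Carlo matrix inversion (Forsythe & Leibler, 1950). The weights do not depend on $x$, so one fixed sample of walks serves all inputs. A product of entries of $D$ along a walk is the exponential of a sum, and takes two layers. A third layer multiplies it by the residual. Since $\|r\|\le1$ and constant accuracy suffices in (3), these operations need only precision $H^{-O(1)}$, even when $\delta$ is exponentially small.

**Lemma 5.1 (One step).** Fix $\delta\in(0,2]$. Suppose a feedforward network outputs $u(x)$ with $\|\delta u-a(\delta)\|\le\delta/2$ on $[-1,1]^n$. Suppose also that each coordinate of $u$ has path norm at most $\Pi$, where $\Pi\ge\max\{3,1/\delta\}$. Then three more layers compute $u^+$ with $\|\delta u^+-a^+\|\le\delta/10$ on $[-1,1]^n$. Each coordinate of $u^+$:

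1. has path norm at most $H^{O(1)}\Pi$;
2. depends on at most $n(H/\delta)^{O(1)}\log\Pi$ coordinates of $u$ and new neurons.

The total number of new neurons is at most $nSH^{O(1)}\log\Pi$.

Combining this lemma with Theorems 4.2 and 4.4 gives our main result. Both statements are proved in Appendix D.

**Theorem 5.2 (Depth reduction).** Let $f$ satisfy Assumption 3.1 and have $S$ neurons and path norm at most $A$. There is a feedforward ReLU network $g$ with $|f-g|\le\epsilon$ on $[-1,1]^n$ and

$$
\begin{aligned}
\operatorname{depth}(g)&=O(\log M\log K),\\
\|g\|_{\rm path}&\le A\exp\big(O(\log^2M\log K)\big),\\
\operatorname{size}(g)&\le\min\big\{nS(M\log K)^{O(1)},\ (nK)^{O(\log M\log K)}\big\}.
\end{aligned}
$$

All constants are absolute. In particular, the depth is $O(\log^2K)$ for all $L$, $S$ and $n$.

To compare with Golowich et al. (2018), consider a layered network without biases on the unit Euclidean ball. Use its unit-normalized first-layer linear forms as the inputs. The path norm is then at most the product of Frobenius norms, so Theorem 5.2 improves their depth from $O(K^2)$ to $O(\log^2K)$ with the same $K$. We pay a polynomial increase in size and a quasi-polynomial increase in norm, which they do not. Compared with E & Wojtowytsch (2020), our second size bound removes the exponential dependence on $L$. It depends on $n$ because our error is uniform.

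## 6. Results and Discussion

The statements in this section are proved in Appendix E.

**Group norms.** For a layered network $f=W_{L+1}\rho(W_L\cdots\rho(W_1\bar x))$, let $\gamma_{p,q}(f)=\prod_\ell\|W_\ell\|_{p,q}$. Here $\|\cdot\|_{p,q}$ is the $\ell_q$ norm of the $\ell_p$ norms of the rows. Neyshabur et al. (2015) obtain width-independent capacity control in the range $1/p+1/q\ge1$, which includes the Frobenius norm. We cover this whole range.

**Corollary 6.1.** Let $p,q\ge1$ with $1/p+1/q\ge1$. Suppose $\gamma_{p,q}(f)\le\Gamma$ and $0<\epsilon\le\Gamma$, and put $N=(n+1)\Gamma/\epsilon$. Then $f$ is uniformly $\epsilon$-close to a layered network $g$ of depth $O(\log^2N)$ with $\gamma_{p,q}(g)\le\Gamma\exp(O(\log^5N))$.

Thus, at inverse polynomial accuracy, a function with polynomial norm at some depth has quasi-polynomial norm at depth $O(\log^2n)$.

**Sequential computation.** Call $f$ a *classifier* for $F:\{\pm1\}^n\to\{\pm1\}$ if $F(x)f(x)\ge1$ for all $x\in\{\pm1\}^n$.

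**Corollary 6.2.** If $F$ has a classifier with $S$ neurons and path norm at most $A$, then $F$ has a threshold circuit of depth $O(\log M\log K)$ and size $(nSM\log K)^{O(1)}$, where $K=2A$. Consequently, with all classes nonuniform:

1. Classifiers of polynomial size and polynomial path norm compute a class between $\mathsf{NC}^1$ and $\mathsf{TC}^2$.
2. Feedforward classifiers of polynomial size and path norm $\exp(\log^{O(1)}n)$ compute exactly $\mathsf{NC}$.

Suppose a task needs depth $n^{\Omega(1)}$ in threshold circuits of polynomial size. Then every feedforward classifier of polynomial size has path norm $\exp(n^{\Omega(1)})$, and so does its Frobenius product if it is layered. For such a task, no choice of weights makes a generalization bound proportional to these norms informative on polynomially many samples.

**Resistive networks.** Scellier & Mishra (2025) simulate ReLU networks by circuits of resistors, voltage sources and ideal diodes to ground. Their input gain is a product of one factor per layer, and their theorem allows arbitrarily large gains and conductance ratios. We show that a small gain limits the depth that can be simulated, whatever the conductances are.

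In our formulation, source nodes are held at $\pm Gx_j$, $\pm G$ or $0$, and every other node is joined to a source by a path of resistors. A diode to ground fixes the sign of a node's voltage. The steady state minimizes the dissipated power subject to these sign constraints.

**Corollary 6.3.** Let such a circuit have $S$ nodes, and let $\epsilon\le G/2$. Each steady-state voltage is uniformly $\epsilon$-close to a feedforward ReLU network of depth $O(\log^2(G/\epsilon))$ and size $nS(G/\epsilon)^{O(1)}$.

**Tightness.** The sawtooth of Telgarsky (2016) shows that the factor $\log K$ is needed.

**Proposition 6.4.** For every $k\ge1$, there is a network with $2k$ neurons, depth $k$ and path norm at most $8^k$ such that every feedforward uniform $1/3$-approximation with $S'$ neurons has depth at least $k/\log_2(S'+1)$.

For these networks, approximations of size polynomial in $S$ and $\log K$ need depth $\Omega(\log K/\log S)$. Theorem 5.2 guarantees $O(\log K\log S)$ for all feedforward networks, so it is optimal up to a factor $O(\log^2S)$.

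**Limitations.** Our results concern approximation, not exact representation. They do not decide whether separations exist between consecutive constant depths. They also do not cover max-pooling or sorting activations, which can be nonlinear without attenuating their input.

## 7. Conclusion

We have shown that a norm-bounded ReLU network can be approximated at depth polylogarithmic in its norm and the inverse accuracy, with quasi-polynomial norm and size. The proof reduces any network to a contraction of bounded horizon and follows a soft active set through few linear systems. It remains open whether depth $O(\log K)$ can be reached with only a polynomial increase in norm.

# Appendix

## A. Lemmas for Normalized Networks

**Lemma A.1 (Fixed points).** Suppose $|W|$ has spectral radius below one and $\phi$ applies a $1$-Lipschitz function to each coordinate. Then $z\mapsto\phi(Wz+b)$ has a unique fixed point, and its iterates converge to that point from every start.

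*Proof.* The iterates satisfy $|z_{k+1}-z_k|\le|W|^k|z_1-z_0|$, which is summable. They therefore converge, and the limit is a fixed point by continuity. Two fixed points satisfy $|z-z'|\le|W|^k|z-z'|\to0$. ∎

**Lemma A.2 (Normalization).** A network satisfying Assumption 3.1 with path norm at most $A$ can be put in the form (1) without increasing its size or depth. In that form, $|P|$ has spectral radius below one, $0\le v\le\mathbf 1$, and $\|w\|_1+\|c_0\|_1\le A$.

*Proof.* This is the rescaling of Neyshabur et al. (2015). Let $\pi=(I-|W|)^{-1}|U|\mathbf 1$. Since $0\le z\le|W|z+|U|\mathbf 1$, we have $0\le z\le\pi$. Neurons with $\pi_i=0$ vanish identically, and we delete them. For the others, set

$$
v_i=z_i/\pi_i,\qquad P_{ij}=W_{ij}\pi_j/\pi_i,\qquad B_{ij}=U_{ij}/\pi_i,\qquad w_i=c_i\pi_i .
$$

The identity $\pi=|W|\pi+|U|\mathbf 1$ gives the row sums in (1). The matrix $|P|$ is similar to a principal submatrix of $|W|$, so its spectral radius is below one. Finally, $\|w\|_1+\|c_0\|_1=\|f\|_{\rm path}$. ∎

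The next lemma is Maurey's sampling argument (see Barron, 1993), combined with a net.

**Lemma A.3 (Uniform sampling).** Let $G_1,\dots,G_J:[-1,1]^n\to[-R,R]$ be $\Lambda$-Lipschitz, and let $\kappa\in\mathbb R^J$ and $\xi>0$. There is a vector $\tilde\kappa$ with $\|\tilde\kappa\|_1\le\|\kappa\|_1$ and $O\big(1+n(R/\xi)^2\log(2+\Lambda/\xi)\big)$ nonzero entries such that

$$
\Big|\sum_j(\tilde\kappa_j-\kappa_j)G_j\Big|\le\xi\|\kappa\|_1\quad\text{on }[-1,1]^n .
$$

*Proof.* We may assume $\|\kappa\|_1=1$. Draw $N$ independent indices with probabilities $|\kappa_j|$, and average the functions $\operatorname{sign}(\kappa_j)G_j$. By Hoeffding's inequality, the error at a fixed point exceeds $\xi/2$ with probability at most $2\exp(-N\xi^2/(8R^2))$. The error is $2\Lambda$-Lipschitz, so it is enough to control it on a net of radius $\xi/(4\Lambda)$. There is such a net with at most $(1+4\Lambda/\xi)^n$ points, and a union bound finishes the proof. ∎

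For outputs $g$ of a feedforward network, we use three facts that follow from Definition 3.2. The path norm is subadditive and absolutely homogeneous under linear combinations. The new neuron $\rho(g)$ has the same path norm as $g$. Finally, $g$ is $\|g\|_{\rm path}$-Lipschitz.

**Lemma A.4 (Scalar functions).** Let $\psi$ be one of

$$
\psi_1(t)=\log(1+e^{-|t|}),\qquad \psi_2(t)=e^{-\rho(t)},\qquad \psi_3(t)=\min\{t^2,9\}.
$$

For $\xi\in(0,1]$, one layer of $O(\xi^{-2})$ neurons computes a function $\tilde\psi$ with $|\tilde\psi-\psi|\le\xi$ on $\mathbb R$ and with values in the range of $\psi$. Moreover, $\|\tilde\psi(g)\|_{\rm path}=O(\xi^{-3})(1+\|g\|_{\rm path})$.

*Proof.* Put $R=3+\log(1/\xi)$. Each $\psi$ is $6$-Lipschitz, is bounded by $9$, and varies by at most $\xi$ on each half-line outside $[-R,R]$. Interpolate linearly on a grid of $[-R,R]$ with mesh at most $\xi/6$, and extend by constants. The result is a constant of magnitude at most $9$ plus $O(R/\xi)$ terms $\alpha_j\rho(t-t_j)$, with $|\alpha_j|\le12$ and $|t_j|\le R$. ∎

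## B. Proofs and Technical Details for Section 4.2

**Lemma B.1 (Invariant box).** Let $v$ solve (1), let $\tau\in(0,1/2]$, and let $\tilde v$ solve $\tilde v=\phi(P\tilde v+B\bar x)$, with $\phi$ as in (2). Then $\|\tilde v-v\|\le\tau$.

*Proof.* Each $\phi_i$ is nondecreasing and $1$-Lipschitz, and $\phi_i\le\rho$. Consider the closed box

$$
\mathcal B=\{y:\ v_i-\tau+\tau\rho(v_i-\tau)\le y_i\le v_i+\tau\ \text{ for all }i\}.
$$

It contains $v$, and all its points are within $\tau$ of $v$. By Lemma A.1, it suffices to show that $y\mapsto\phi(Py+B\bar x)$ maps $\mathcal B$ into itself. Fix $y\in\mathcal B$ and put $t=Py+B\bar x$.

*Upper bound.* Since $\|P\|\le1$, we have $t_i\le a_i+\tau$. Hence $\phi_i(t_i)\le\rho(a_i+\tau)\le v_i+\tau$.

*Lower bound.* Let $\beta_i=\sum_j|B_{ij}|$, so that $\sum_j|P_{ij}|=1-\beta_i$ and $\mu_i=\beta_i+\sum_jP^-_{ij}$. Use the lower endpoints of the box for the positive weights and the upper endpoints for the negative weights. This gives

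$$
t_i\ge a_i-\tau+\tau\Big[\beta_i+\sum_jP^+_{ij}\,\rho(v_j-\tau)\Big].
$$

The bracket is nonnegative. Because $v\ge0$, we have $a_i\le\beta_i+\sum_jP^+_{ij}v_j$, so the bracket is also at least $a_i-\tau(1-\mu_i)$. Therefore

$$
t_i\ge a_i-\tau+\tau\max\{0,\ a_i-\tau+\tau\mu_i\}. \tag{4}
$$

We distinguish three cases.

1. Suppose $a_i<0$. The lower endpoint is $-\tau$. Since $0\le v\le\mathbf 1$, we have $a_i\ge-\mu_i$, and hence
$$\phi_i(t_i)\ge\phi_i(-\mu_i-\tau)=-(1-\lambda_i)(\mu_i+\tau)=-\tau .$$
2. Suppose $0\le a_i\le\tau$. The lower endpoint is $a_i-\tau\le0$, and
$$\phi_i(t_i)\ge\phi_i(a_i-\tau)=(1-\lambda_i)(a_i-\tau)\ge a_i-\tau .$$
3. Suppose $a_i>\tau$. The lower endpoint is $(1+\tau)(a_i-\tau)$. By (4), $t_i\ge t^*:=(1+\tau)(a_i-\tau)+\tau^2\mu_i$. Since $a_i,\mu_i\le1$, we have $0<t^*\le1$. Using $\lambda_i\le\mu_i/\tau$, we obtain
$$\phi_i(t_i)\ge t^*-\tau^3\lambda_it^*\ge t^*-\tau^2\mu_i=(1+\tau)(a_i-\tau).$$

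Thus $\phi(t)\in\mathcal B$. ∎

**Proof of Theorem 4.2.** We start from (1).

For part 1, let $\ell_i\in\{1,\dots,L\}$ be the largest number of neurons on a path ending at neuron $i$, and let $\theta=1-1/(3L)$. Multiply $a_i$ and $v_i$ by $\theta^{\ell_i}$. This gives (P1) with $Q_{ij}=\theta^{\ell_i-\ell_j}P_{ij}$ and $C_{ij}=\theta^{\ell_i}B_{ij}$. If $P_{ij}\ne0$, then $\ell_i>\ell_j$. Hence $|Q|\le\theta|P|$ and $|C|\le|B|$, and the system has horizon $3L$. The output weights grow by a factor of at most $\theta^{-L}\le3/2$.

For part 2, let $\tilde v$ be as in Lemma B.1 and put $\tilde a=P\tilde v+B\bar x$. Then $\|\tilde a-a\|\le\tau$, so $|w^\top\rho(\tilde a)-w^\top v|\le A\tau$. With $\Sigma=\operatorname{diag}(\lambda)$, equation (2) gives

$$
\tilde a=P(I-\Sigma)\tilde a+(1-\tau^3)P\Sigma\rho(\tilde a)+B\bar x .
$$

Let $R=(I-P(I-\Sigma))^{-1}$ and $\bar R=(I-|P|(I-\Sigma))^{-1}$. Both Neumann series converge, and $|R|\le\bar R$. Thus $\tilde a$ solves (P1) with

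$$
Q=(1-\tau^3)RP\Sigma,\qquad C=RB .
$$

Neither matrix depends on $x$. The row sums in (1) give $(I-|P|(I-\Sigma))\mathbf 1=|P|\Sigma\mathbf 1+|B|\mathbf 1$, and hence

$$
\bar R|P|\Sigma\mathbf 1+\bar R|B|\mathbf 1=\mathbf 1 .
$$

It follows that $\|Q\|\le1-\tau^3$ and $|Q|\mathbf 1+|C|\mathbf 1\le\mathbf 1$. ∎

**Proof of Corollary 4.3.** Apply part 2 with $\tau=1/(2K)$. The solution of (P1) satisfies $|a|\le(I-|Q|)^{-1}|C|\mathbf 1\le\mathbf 1$. Starting from zero, $k=\lceil\tau^{-3}\log(1/\tau)\rceil$ iterations of (P1) therefore have error at most $\tau$. These iterations and the output form a network of depth at most $k$ with at most $kS$ neurons. The incoming weights of every neuron have $\ell_1$ norm at most one, so the path norm is at most $\|w\|_1+\|c_0\|_1\le A$. The total error is at most $2A\tau=\epsilon$. ∎

## C. Proofs and Technical Details for Section 4.3

Fix a system of horizon $H\ge3$, so that $\log H>1$. We write $D_i$ for $D_{ii}$.

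**Lemma C.1 (Maximum principle).** Let $D$ be diagonal with entries in $[0,1]$, and let $\alpha,\beta\ge0$. If $y=Q(Dy+b)$ and $|b_i|\le\alpha(1-D_i)+\beta$ for all $i$, then $\|y\|\le\max\{\alpha,H\beta\}$.

*Proof.* Suppose $\|y\|>\alpha$. Then $|D_iy_i+b_i|\le\|y\|+\beta$ for every $i$. Hence $\|y\|\le(1-1/H)(\|y\|+\beta)$, which gives $\|y\|\le H\beta$. ∎

**Lemma C.2 (Speed of the path).** For all $\delta,\delta'\ge0$, we have $\|a(\delta)-a(\delta')\|\le|\delta-\delta'|\log H$. This also holds when $C\bar x$ is replaced by any fixed vector.

*Proof.* For $\delta>0$, put $u=a(\delta)/\delta$ and $D_i=s'(u_i)$. The matrix $I-QD$ is invertible, so the implicit function theorem gives

$$
a'(\delta)=Q\big(Da'(\delta)+b\big),\qquad b_i=s(u_i)-D_iu_i .
$$

We have $b_i\ge0$, because $s(u_i)\ge\rho(u_i)\ge D_iu_i$. By convexity, $s(\log H)\ge s(u_i)+D_i(\log H-u_i)$. Therefore

$$
b_i\le\log(1+H)-D_i\log H\le(1-D_i)\log H+1/H .
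$$

Lemma C.1 gives $\|a'(\delta)\|\le\log H$. Finally, $|\rho_\delta-\rho|\le\delta$ implies $\|a(\delta)-a(0)\|\le H\delta$, so the path is continuous at zero. ∎

**Lemma C.3 (Newton step).** If $\|\hat a-a(\delta)\|\le\delta/2$, then the solution of (P3) satisfies $\|a^+-a(\delta)\|\le0.15\,\delta$.

*Proof.* Write $a(\delta)=\hat a+\delta h$, where $\|h\|\le1/2$, and let $y=a(\delta)-a^+$. Subtracting (P3) from (P2) gives $y=Q(Dy+b)$ with

$$
b_i=\rho_\delta(\hat a_i+\delta h_i)-\rho_\delta(\hat a_i)-\delta D_ih_i .
$$

Convexity gives $b_i\ge0$. Since $s(u+h)-s(u)=\log(1-s'(u)+s'(u)e^h)$, we also have

$$
\frac{b_i}\delta=(1-D_i)h_i+\log\big(1+(1-D_i)(e^{-h_i}-1)\big)\le(1-D_i)\big(e^{-h_i}-1+h_i\big).
$$

The last factor is at most $e^{1/2}-3/2<0.15$. Now apply Lemma C.1 with $\beta=0$. ∎

**Proof of Theorem 4.4.** Let $y=a(2)-a_0$. Since $\rho_2$ is $1$-Lipschitz, $|y|\le|Q||y|+|C|\mathbf 1$. Hence $|y|\le(I-|Q|)^{-1}|C|\mathbf 1\le\mathbf 1$, which is the invariant at $t=0$.

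If the invariant holds at $t$, then Lemmas C.2 and C.3 give

$$
\|a_{t+1}-a(\delta_{t+1})\|\le\frac{\delta_t}{10}+0.15\,\delta_t+\frac{\delta_t}8=\frac{3\delta_t}8\le\frac{\delta_{t+1}}2,
$$

where we used $\delta_{t+1}\ge7\delta_t/8$. Finally, $\delta_T\le2e^{-T/(8\log H)}\le2\tau/(3\log H)$. Therefore $\|a_T-a(0)\|\le\delta_T(1/2+\log H)\le\tau$. ∎

## D. Proofs and Technical Details for Section 5

**Proof of Lemma 5.1.** Let $\hat a=\delta u$, and regard $D$ and $r$ in (3) as exact functions of $x$. By (P2),

$$
\delta r=Q\big(\rho_\delta(\hat a)-\rho_\delta(a(\delta))\big)-\big(\hat a-a(\delta)\big),
$$

so $\|r\|\le1$ on the cube. Set

$$
m=\lceil H\log(40H)\rceil,\qquad \xi=\frac1{40H(m+4)} .
$$

*Step 1: truncation.* The terms with $k\ge m$ in (3) contribute at most $H(1-1/H)^m\le1/40$.

*Step 2: sampling walks.* Fix a coordinate $i$. For a walk $\omega=(j_0,\dots,j_k)$ with $j_0=i$ and $0\le k<m$, define

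$$
\kappa_\omega=\prod_{l=1}^kQ_{j_{l-1}j_l},\qquad G_\omega(x)=r_{j_k}\prod_{l=1}^kD_{j_l}.
$$

Coordinate $i$ of the truncated series is $\sum_\omega\kappa_\omega G_\omega$, and $\|\kappa\|_1\le\sum_k\|Q\|^k\le H$. Each $D_j$ is $\Pi$-Lipschitz in $x$, and each $r_j$ is $3\Pi$-Lipschitz. So $G_\omega$ is bounded by $1$ and is $(m+3)\Pi$-Lipschitz. Lemma A.3 with tolerance $1/(40H)$ gives weights $\tilde\kappa$ with $\|\tilde\kappa\|_1\le H$, supported on at most $nH^{O(1)}\log\Pi$ walks. They change the sum by at most $1/40$ for every $x$.

*Step 3: sampling rows.* This step serves only to limit the fan-in. Since $\|a(0)\|\le1$, Lemma C.2 gives $\|s(u)\|\le1/\delta+\log H+2$. Apply Lemma A.3 to each row of $Q$. We obtain a matrix $\tilde Q$ with $\|\tilde Q\|\le1$ and $\|(\tilde Q-Q)s(u)\|\le\xi$ on the cube. Each of its rows has at most $n(H/\delta)^{O(1)}\log\Pi$ nonzero entries.

*Step 4: the three layers.* We use Lemma A.4 with tolerance $\xi$.

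Since $s=\rho+\psi_1$, the first layer computes $\tilde s_j=\rho(u_j)+\tilde\psi_1(u_j)$, which is within $\xi$ of $s(u_j)$. The linear combination

$$
\tilde r=\tilde Q\tilde s+C\bar x/\delta-u
$$

then satisfies $\|\tilde r-r\|\le2\xi$.

We have $D_j=\exp(-(s(u_j)-u_j))$ and $s(u_j)\ge u_j$. For each sampled walk, the second layer computes

$$
E_\omega=\tilde\psi_2\Big(\sum_{l=1}^k(\tilde s_{j_l}-u_{j_l})\Big)\in[0,1].
$$

Because $\psi_2$ is $1$-Lipschitz, $E_\omega$ is within $(k+1)\xi\le m\xi$ of $\prod_lD_{j_l}$.

The third layer multiplies by taking a difference of squares, as in Yarotsky (2017):

$$
\tilde G_\omega=\tfrac14\big[\tilde\psi_3(\tilde r_{j_k}+E_\omega)-\tilde\psi_3(\tilde r_{j_k}-E_\omega)\big].
$$

Both arguments lie in $[-3,3]$, so $|\tilde G_\omega-\tilde r_{j_k}E_\omega|\le\xi/2$. Altogether, $|\tilde G_\omega-G_\omega|\le(m+4)\xi$.

We output $u_i^+=u_i+\sum_\omega\tilde\kappa_\omega\tilde G_\omega$. Step 4 adds an error of at most $H(m+4)\xi=1/40$. The total error is at most $3/40<1/10$.

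*Step 5: counting.* Every use of Lemma A.4 takes $H^{O(1)}$ neurons. There is one use per coordinate and there are two per sampled walk, which gives the total number of new neurons. Coordinate $i$ uses only its own sampled walks, the coordinates that they visit, and the rows of $\tilde Q$ at their endpoints. This proves item 2.

Each of the three layers, and each linear combination above, multiplies the bound on the path norm by at most $H^{O(1)}$. The term $C\bar x/\delta$ adds at most $1/\delta\le\Pi$. This proves item 1. ∎

**Proof of Theorem 5.2.** Put $\tau=1/(4K)$, and use whichever part of Theorem 4.2 gives the smaller horizon. Then $H=\min\{3L,64K^3\}\le64M^3$ and $\|w\|_1\le2A$, and the error so far is at most $A\tau$. Since $\log H=O(\log K)$, Algorithm 1 takes $T=O(\log M\log K)$ steps. Its schedule gives $1/\delta_t\le\min\{2^t,K^{O(1)}\}$ for $t\le T$.

We compute $u_t=a_t/\delta_t$ by induction. The vector $u_0$ is constant, and Lemma C.2 with $C\bar x$ replaced by zero gives $\|u_0\|\le\log H$. Given $u_t$, apply Lemma 5.1 and set $u_{t+1}=(\delta_t/\delta_{t+1})u_t^+$. The invariant in Theorem 4.4 supplies the hypothesis of the lemma, and the conclusion of the lemma is a valid step of Algorithm 1. Thus $u_t$ has depth at most $3t$, and we may take $\Pi=H^{O(t+1)}$ at step $t$.

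One more layer computes $\rho(a_T)$. Its coordinates lie in $[0,2]$ and are $H^{O(T)}$-Lipschitz. By Lemma A.3 with tolerance $\tau/2$, we can replace $w$ by a vector $\tilde w$ with $\|\tilde w\|_1\le2A$ and at most $nK^{O(1)}$ nonzero entries, at an error of at most $A\tau$. Define

$$
g=\tilde w^\top\rho(a_T)+c_0^\top\bar x .
$$

The horizon reduction, Algorithm 1 and the last sampling step give $|f-g|\le A\tau+2A\tau+A\tau=\epsilon$.

The depth is at most $3T+1$. The path norm is at most $AH^{O(T)}=A\exp(O(\log^2M\log K))$. Since $\log\Pi=O(T\log H)$ at every step, the number of neurons is at most $nST^2H^{O(1)}=nS(M\log K)^{O(1)}$.

For the second size bound, delete all neurons that have no path to the output. By Lemma 5.1, each coordinate of $u_{t+1}$ uses at most $J=nK^{O(1)}$ coordinates of $u_t$ and new neurons. The output uses at most $J$ coordinates of $u_T$. Hence at most $(T+1)J^{T+1}=(nK)^{O(\log M\log K)}$ neurons remain. ∎

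## E. Proofs and Technical Details for Section 6

**Proof of Corollary 6.1.** Let $p^*$ be the conjugate exponent of $p$. The hypothesis says that $q\le p^*$. By Hölder's inequality,

$$
\big\||W|y\big\|_{p^*}\le\big\||W|y\big\|_q\le\|W\|_{p,q}\|y\|_{p^*}.
$$

Hence $\|f\|_{\rm path}=|W_{L+1}|\cdots|W_1|\mathbf 1\le(n+1)\Gamma$. Apply Theorem 5.2 with $A=(n+1)\Gamma$, so that $K=N$.

To make the resulting network layered, add a first layer containing $\rho(\bar x)$ and $\rho(-\bar x)$, and copy every neuron forward with weight one. This adds one to the depth and at most doubles the path norm. The width is $J=N^{O(\log^2N)}$. Now normalize by Lemma A.2. Each hidden matrix has rows of unit $\ell_1$ norm, so its $(p,q)$-norm is at most $J$. The norm of the output row is at most the path norm. Therefore

$$
\gamma_{p,q}(g)\le A\,e^{O(\log^3N)}J^{O(\log^2N)}\le\Gamma e^{O(\log^5N)}. \qquad\blacksquare
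$$

**Proof of Corollary 6.2.** A classifier has $A\ge1$. Apply Theorem 5.2 with $\epsilon=1/2$, and normalize $g$ by Lemma A.2. Denote its depth, size and path norm by $L'$, $S'$ and $A'$.

Truncate all weights and neuron values toward zero to $b$ binary places. Row sums remain at most one, and neuron values remain in $[0,1]$. Each level thus increases the error by at most $(S'+n+2)2^{-b}$. The output error is at most $(A'L'+1)(S'+n+2)2^{-b}$, which is below $1/2$ for some $b=O(\log(2+A'nS'))$. The sign of the computed output is then $F$.

Multiplication, iterated addition and comparison of binary numbers have threshold circuits of constant depth and polynomial size (Chandra et al., 1984). Each level therefore costs constant depth, which proves the first claim.

Taking $M\le K+1$ gives the upper bound in item 1. Taking $M\le S+1$ gives the upper bound in item 2. For the converses, consider a circuit of fan-in two and depth $d$ on values $\pm1$. Its gates are computed by

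$$
-a,\qquad \max\{a,b\}=a+\rho(b-a),\qquad \min\{a,b\}=a-\rho(a-b).
$$

This gives a classifier with at most one neuron per gate and path norm at most $3^d$. ∎

**Proof of Corollary 6.3.** Let $V$ be the steady state, and let $\Theta$ be the transition matrix of the random walk that chooses resistors in proportion to their conductances. Minimizing the dissipated power in one coordinate gives $V_j=(\Theta V)_j$ at an unconstrained node. At a node constrained by $\sigma_jV_j\ge0$, where $\sigma_j\in\{\pm1\}$, it gives $\sigma_jV_j=\rho(\sigma_j(\Theta V)_j)$.

Let $\Theta'_{jk}$ be the probability that $k$ is the first diode node or source that the walk from $j$ visits at a positive time. Eliminating the unconstrained nodes gives $(\Theta V)_j=(\Theta'V)_j$. Thus the values $z_j=\sigma_jV_j$ at the diode nodes solve (P0), where $|W|$ is the restriction of $\Theta'$ to these nodes.

The walk reaches a source almost surely, so Assumption 3.1 holds. Moreover, $|U|\mathbf 1\le G(I-|W|)\mathbf 1$, so every $z_j$ has path norm at most $G$. Every node voltage is a fixed convex combination of the values $\sigma_jz_j$ and the source voltages. It therefore has path norm at most $G$, and Theorem 5.2 applies. ∎

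**Proof of Proposition 6.4.** This is the argument of Telgarsky (2016). Let $f$ be the $k$-fold composition of $t\mapsto2\rho(t)-4\rho(t-1/2)$. Each composition takes a path norm $\Pi\ge1$ to at most $6\Pi+2\le8\Pi$.

At the points $j2^{-k}$, for $0\le j\le2^k$, the function $f$ alternates between $0$ and $1$. Any uniform $1/3$-approximation therefore has at least $2^k$ linear pieces. On an interval where all neurons of smaller depth are affine, each neuron at the next depth adds at most one breakpoint. A network with $S'$ neurons and depth $L'$ thus has at most $(S'+1)^{L'}$ pieces, and so $L'\ge k/\log_2(S'+1)$. ∎
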